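# Helly Numbers and Sample Complexity of Sparse Polynomials on the Positive Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Helly theorem for sparse univariate polynomials on the positive reals. If every $(2t+3)!$ points of a finite labeled sample can be separated by the graph of a polynomial with $t$ terms, then the whole sample can be separated with $2t-1$ terms. For $t\ge2$ this fails with $2t-2$ terms, however many points are tested at a time. The same threshold governs learning. For fixed $t\ge 2$, learning $t$-sparse polynomials on the positive reals to error $\epsilon$ takes $O(1/\epsilon)$ examples if the hypothesis may have $2t-1$ terms, and $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ examples if it must have fewer. For hypotheses with $t$ terms, the bound $O(t\epsilon^{-1}\log\epsilon^{-1})$ given by the VC dimension is tight in both parameters.

## 1 Introduction

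This paper asks whether the failure of a sparse polynomial model can always be seen on a bounded number of examples.

Let $\mathcal P_t$ be the class of real univariate polynomials with at most $t$ nonzero terms. There is no bound on degrees or coefficients. Following Karpinski and Werther [KW 93], a polynomial $f$ labels a point $(x,y)$ positive if $y\ge f(x)$, and negative otherwise. A *sample* is a finite set of labeled points, and $f$ *satisfies* it if $f$ gives all its labels correctly. Unless stated otherwise, all points have $x>0$.

It is shown in [KW 93] that $\mathcal P_t$ has VC dimension $2t$ on the positive reals and $\Theta(t)$ on the whole line. Hence $O(t\epsilon^{-1}\log\epsilon^{-1})$ random examples suffice to find a $t$-sparse hypothesis of error $\epsilon$ [BEHW 89]. A majority vote removes the logarithm [Han 16], but the hypothesis is then no longer a polynomial. By [BHMZ 20], whether the logarithm can be removed within a class depends on a Helly number of that class. We allow the hypothesis more terms than the target.

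**Definition 1.** The *Helly number* $H(t,s)$ is the least $N$ with the following property: if every set of at most $N$ points of a sample is satisfied by a member of $\mathcal P_t$, then the sample is satisfied by a member of $\mathcal P_s$. If there is no such $N$, then $H(t,s)=\infty$.

**Definition 2.** The *sample complexity* $m(t,s,\epsilon)$ is the least number of independent examples from which some learner outputs, with probability at least $3/4$, a member of $\mathcal P_s$ of error at most $\epsilon$. This is required for every target in $\mathcal P_t$ and every distribution on $(0,\infty)\times\mathbb R$. Learners may be randomized, and the usual measurability conventions apply.

If the exponents are prescribed, the Helly property is Kirchberger's theorem [Ki 1903]. For a single monomial, taking logarithms leads to a mixed-integer Helly problem (cf. [AW 12]). For several unknown exponents the closest work is Braess's theory of exponential sums, which bounds the number of local best approximations when the exponents are real [Br 86]. We know of no earlier result on $H(t,s)$ for $t\ge2$.

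Section 2 proves that, for $t\ge 2$, $H(t,s)$ is finite exactly when $s\ge 2t-1$. Section 3 shows that the logarithm disappears from $m(t,s,\epsilon)$ at the same value of $s$. The lower bounds hold a fortiori on the whole line. The upper bounds for $s\ge 2t-1$ are proved only for $x>0$, and we make no claims about running time.

## 2 Lower and Upper Bounds on $H(t,s)$

### 2.1 Lower bounds on $H(t,s)$

As in [KW 93], we let each monomial dominate at its own scale. We then couple neighboring monomials through the zero between them. The construction has several independent groups, which will be needed in Section 3.

Fix integers $L,n\ge2$ and $G\ge1$, and let $q$ be a large real number. Asymptotic notation in this subsection refers to $q\to\infty$. Divide $\{1,\dots,GL\}$ into $G$ *groups* of $L$ consecutive indices. Call $j$ a *link* if $j$ and $j+1$ lie in the same group. For $1\le\sigma\le n$ put
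$$a_j(\sigma)=4nj+(-1)^j\sigma,\qquad b_j=4n(2j+1),\qquad g_j(\sigma)=b_j-2a_j(\sigma).$$
Then $a_j(\sigma)+a_{j+1}(\sigma)=b_j$, and $g_j(\sigma)=a_{j+1}(\sigma)-a_j(\sigma)\ge2n$. The values of $a_j$ fill an integer interval $[a_j^-,a_j^+]$.

Let $p_j=q^{2j}$, $M_1=1$ and $M_{j+1}=M_jq^{b_j}/2$. For a polynomial $h$ and $0\le\rho\le1$, write
$$\varphi_j(\rho)=(-1)^j\,h(2^\rho q^{2j+1})/M_j .$$
We impose (A) for every index $j$, (B) for every link $j$, and (C) for every link $j$ and every $\sigma$:

$$|(-1)^jh(p_j)/M_j-1|\le q^{-1/2},\tag{A$_j$}$$
$$\varphi_j(0)\ge0,\qquad -q^{a_j^++1/2}\le\varphi_j(1)\le-q^{a_j^--1/2},\tag{B$_j$}$$
$$\varphi_j\Big(\frac1{g_j(\sigma)-1}\Big)\ge-q^{a_j(\sigma)-1/2}.\tag{C$_{j,\sigma}$}$$

Each one-sided inequality defines a labeled point, and $S$ denotes the resulting sample. Each group has $2L+(L-1)(n+3)$ points. A negative label makes its inequality strict. This does not matter, since Lemma 3 establishes strict inequalities and Lemma 4 uses only weak ones.

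Let $\tau\in\{1,\dots,n\}^G$ assign a value to each group, and let $\tau_j$ be the value of the group containing $j$. Define
$$f_\tau(x)=\sum_{j=1}^{GL}(-1)^jM_j\,(x/p_j)^{a_j(\tau_j)} .$$

**Lemma 3.** *For large $q$, the polynomial $f_\tau$ satisfies all points of $S$ except the points $(\mathrm C_{j,\tau_j})$.*

PROOF. Let $a<a'$ be the exponents of terms $j$ and $j+1$. At $x=\xi q^{2j+1}$, the ratio of the second term to the first has absolute value $\frac12q^{b_j-a-a'}\xi^{a'-a}$. Here $|b_j-a-a'|<n$ and $a'-a\ge2n$. So the ratio is $O(1/q)$ for $x\le p_j$, and its inverse is $O(1/q)$ for $x\ge p_{j+1}$. This gives (A$_j$).

If $j$ is a link, then with $a=a_j(\tau_j)$ and $g=g_j(\tau_j)$ we get
$$\varphi_j(\rho)=q^a2^{\rho a}\big(1-2^{\rho g-1}+O(1/q)\big).$$
This gives (B$_j$). Now let $\rho=1/(g_j(\sigma)-1)$. If $a>a_j(\sigma)$, then $g\le g_j(\sigma)-2$, so $\varphi_j(\rho)>0$. If $a<a_j(\sigma)$, then $\varphi_j(\rho)=O(q^{a_j(\sigma)-1})$. In both cases (C$_{j,\sigma}$) holds. If $\sigma=\tau_j$, then $\rho g>1$, and it fails. □

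**Lemma 4.** *For large $q$, a polynomial that satisfies all points of $k\ge1$ groups has more than $k(2L-2)$ terms.*

PROOF. Suppose that there are counterexamples $h$ for a sequence $q\to\infty$. They have fewer than $2GL$ terms, which we number by increasing exponent. Passing to subsequences, we assume that the satisfied groups and all indices below do not depend on $q$.

A *site* is either a point $p_j$ or, for a link $j$, the set $Z_j\subset[q^{2j+1},2q^{2j+1}]$ of abscissas used in (B$_j$) and the (C$_{j,\sigma}$). A term is *large* at a site if, at some point of the site, its absolute value is at least $q^{-1/3}$ times that of the biggest term. At every point of a site, the terms that are not large sum to $o(1)$ times the biggest term.

From one site to a later one, the ratio of a higher term to a lower term grows by a factor of at least $q/2>q^{2/3}$. Hence every index that is large at one site is at most every index that is large at a later site.

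Fix a satisfied group, and to ease notation let it be $\{1,\dots,L\}$. For $j<L$, let $l_j$ and $r_j$ be the least and greatest indices that are large at $Z_j$. By (B$_j$) we have $l_j<r_j$. Let $r_0$ be the least index large at $p_1$, and $l_L$ the greatest index large at $p_L$. Then
$$r_0\le l_1<r_1\le l_2<\dots<r_{L-1}\le l_L,$$
and the indices large at $p_j$ lie in $[r_{j-1},l_j]$. The ranges $[r_0,l_L]$ of different groups share at most an endpoint. It therefore suffices to prove $l_L-r_0\ge2L-2$.

Suppose not. The nonnegative integers $d_j=l_j-r_{j-1}$ and $d'_j=r_j-l_j-1$ then have total at most $L-2$. If $z$ of the $d_j$ vanish, this says
$$\sum_{d_j\ge1}(d_j-1)+\sum_j d_j'\le z-2 .$$
So $z\geq 2$, and one of the $z-1$ stretches between consecutive zeros contributes nothing to the left side. That is, there are $i<i'$ with
$$d_i=d_{i'}=0,\qquad d_j=1\quad(i<j<i'),\qquad d_j'=0\quad(i\le j<i').$$

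For $i\le j<i'$, exactly two terms are large at $Z_j$. Call the lower one $v_j$ and the higher one $u_{j+1}$. By (B$_j$) they have opposite signs. Since $|u_{j+1}/v_j|$ at least doubles from $\rho=0$ to $\rho=1$, condition (B$_j$) also forces $v_j$ to have sign $(-1)^j$. Thus $u_j$ and $v_j$ have the same sign for $i<j<i'$.

Put $\alpha_j=|u_j(p_j)|/M_j$ and $\beta_j=|v_j(p_j)|/M_j$. Condition (A) gives
$$\beta_i\to1,\qquad \alpha_j+\beta_j\to1\quad(i<j<i'),\qquad\alpha_{i'}\to1 .$$
In particular $\beta_j\le1+o(1)$. We show that $\alpha_{j+1}\to1$ implies $\beta_j\to0$ along a subsequence. Downward induction from $i'$ then gives $\beta_i\to0$, a contradiction.

Assume $\alpha_{j+1}\to1$, and let $a<a'$ be the exponents of $v_j$ and $u_{j+1}$. On $Z_j$,
$$\varphi_j(\rho)=(1+o(1))\,\beta_jq^a2^{\rho a}-(1+o(1))\,q^{b_j-a'}2^{\rho a'-1}.$$
Since $\varphi_j(1)\le-1$, we have $a'\le b_j$ for large $q$. So we may take $a$ and $a'$ constant. The inequalities $\varphi_j(0)\ge0>\varphi_j(1)$ give $\beta_j=\Theta(q^\kappa)$ with the integer $\kappa=b_j-a-a'$. As $\beta_j$ is bounded, $\kappa\le0$. It remains to exclude $\kappa=0$.

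If $\kappa=0$, then $g=a'-a=b_j-2a$ is even and positive, and
$$\varphi_j(\rho)=q^a2^{\rho a}\big(\beta_j-2^{\rho g-1}+o(1)\big).$$
Hence $-\varphi_j(1)=\Theta(q^a)$. By (B$_j$), $a=a_j(\sigma)$ for some $\sigma$, and so $g=g_j(\sigma)$. Now (C$_{j,\sigma}$) gives $\beta_j\ge2^{1/(g-1)}-o(1)$. This contradicts $\beta_j\le1+o(1)$. □

**Lemma 5.** *$H(t,2t-2)=\infty$ for every $t\ge2$.*

PROOF. Take $G=1$ and $L=t$. By Lemma 3, each point of $S$ is violated by at most one of the $n$ polynomials $f_\tau\in\mathcal P_t$. So any $n-1$ points are satisfied by one of them. By Lemma 4, no member of $\mathcal P_{2t-2}$ satisfies $S$. Finally, $n$ is arbitrary. □

### 2.2 Upper bounds on $H(t,s)$

We pass to weighted uniform approximation. The plan is to list a bounded number of exponent sets that can be locally optimal, and to keep only their extremal points. An exact count then shows that discarding the other points creates no new local optimum.

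Building the list up one order at a time is modeled on Braess's treatment of real exponents [Br 86]. The use of two adjacent exponents in place of one real exponent comes from discrete moment theory [KS 66].

Let $X\subset(0,\infty)$ be finite, let $y:X\to\mathbb R$ and $w:X\to(0,\infty)$, and fix $D\ge2t$. An *exponent set* is a subset of $\{0,\dots,D\}$ of size at most $2t$. For such a set $E$, let $V_E$ be the span of the $x^e$ with $e\in E$. For nonempty $Y\subset X$ put
$$\operatorname{err}_Y(g)=\max_{x\in Y}\frac{|g(x)-y(x)|}{w(x)},\qquad \mu_Y(E)=\min_{g\in V_E}\operatorname{err}_Y(g).$$

In Lemmas 6 to 8 we assume that $y$ is *generic*. This means that, for every $E$, no $g\in V_E$ agrees with $y$ at $|E|+1$ points, and no $g\in V_E$ makes $|g-y|/w$ take the same value at $|E|+2$ points. This excludes only finitely many proper subspaces of $\mathbb R^X$.

Fix $Y\subset X$ with $|Y|>2t$. By the Chebyshev alternation theorem, $\mu_Y(E)$ is attained by a unique $f_E\in V_E$. It is characterized by its error being extremal, with alternating signs, at $|E|+1$ points. By genericity there are exactly $|E|+1$ extremal points. They form the *reference* $T_Y(E)$.

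Let $\chi_Y(E)=\pm1$ be the sign of $y-f_E$ at the largest point of the reference. We omit the subscript $Y$ when it is fixed. The characterization shows:

$$\text{if }T_X(E)\subset Y,\text{ then }\mu_Y(E)=\mu_X(E)\text{ and }\chi_Y(E)=\chi_X(E).\tag{1}$$

We write $U-a$ for $U\setminus\{a\}$, and $\nu_U(a)$ for the number of elements of $U$ greater than $a$. Part (b) below is a monotonicity condition of the kind that defines signotopes [FW 01].

**Lemma 6.** *Let $U$ be an exponent set.*

*(a) For $a\in U$ we have $\mu(U)<\mu(U-a)$, and the coefficient of $x^a$ in $f_U$ has sign $\chi(U-a)(-1)^{\nu_U(a)}$.*

*(b) If $a<b$ lie in $U$ and $\chi(U-a)\ne\chi(U-b)$, then $\chi(U-a-b)=\chi(U-b)$.*

*(c) For $a<b$ in $U$, put $a\prec b$ if $\chi(U-a-b)=1$, and $b\prec a$ otherwise. Then $\prec$ is a linear order on $U$, and $a\mapsto\chi(U-a)$ is nondecreasing in this order.*

PROOF. Let $e\in U$. Let $g\in V_U$ satisfy $g\neq f_{U-e}$ and $\operatorname{err}(g)\le\mu(U-e)$. Then $g-f_{U-e}$ weakly has the sign of $y-f_{U-e}$ at each of the $|U|$ points of $T(U-e)$. All minors of a generalized Vandermonde matrix with increasing positive nodes and increasing exponents are positive. Its inverse therefore has a strict checkerboard sign pattern. Hence, for every $a\in U$,

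$$\text{the coefficient of }x^a\text{ in }g-f_{U-e}\text{ has sign }\chi(U-e)(-1)^{\nu_U(a)}.\tag{2}$$

The polynomials $f_U$ and $f_{U-a}$ differ, because their references have different sizes. Uniqueness gives $\mu(U)<\mu(U-a)$. Taking $e=a$ and $g=f_U$ in (2) completes (a).

For (b), suppose first that $\mu(U-a)\le\mu(U-b)$. Take $e=b$ and $g=f_{U-a}$, and compute the sign of the coefficient of $x^b$ both by (2) and by (a). This gives $\chi(U-b)=\chi(U-a-b)$. Otherwise take $e=a$ and $g=f_{U-b}$. Since $\nu_{U-b}(a)=\nu_U(a)-1$, the coefficient of $x^a$ gives $\chi(U-a)=-\chi(U-a-b)$. Either equation implies (b).

A $\prec$-cycle on $a<b<c$ would mean
$$\chi(U-a-b)=\chi(U-b-c)\ne\chi(U-a-c).$$
By (b) for $U-c$ and for $U-a$, the sign $\chi(U-a-b-c)$ would then equal both $\chi(U-b-c)$ and $\chi(U-a-c)$. So $\prec$ is a linear order. The monotonicity in (c) restates (b). □

A *layout* is a sequence of disjoint integer intervals $I_0,I_1,\dots,I_{p+1}$ in $\{0,\dots,D\}$, listed from left to right, with $p\ge0$. The *outer blocks* $I_0$ and $I_{p+1}$ are an initial and a final segment of $\{0,\dots,D\}$, and may be empty. The *inner blocks* $I_1,\dots,I_p$ are nonempty. Blocks may be adjacent. The *support* of the layout is the union $W$ of its blocks, its *size* is $|W|\le 2t$, and its *type* is $(|I_0|,\dots,|I_{p+1}|)$.

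An interval $I\subset W$ is *balanced in $W$* if $\chi(W-\min I)\ne\chi(W-\max I)$. A *cell* is a layout whose inner blocks are all balanced in its support. In particular, they have at least two elements. The *signs* of a cell are $\chi(W)$ and the $\chi(W-a)$ for $a\in W$.

**Lemma 7.** *Fix a type of size $n\le2t$ with $p\ge1$ inner blocks, each of size at least $2$. Twice the number of cells of this type is a sum of integer contributions, one from each cell of size $n-1$. The contribution of a cell depends only on the given type, that cell and its signs. For each cell, the absolute values of its contributions to all such types total at most $n-1$.*

PROOF. We count doors, as in the usual proof of Sperner's lemma. Let the type be $(k_0,\dots,k_{p+1})$, and consider any layout of this type, with support $U$.

An endpoint $e$ of an inner block is a *door* if all other inner blocks are balanced in $U-e$. Let $e^*$ be the other endpoint of its block. Give the door weight $\chi(U-e)$ if $e^*\prec e$, and weight $-\chi(U-e)$ if $e\prec e^*$.

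Let $J_i$ be the closed $\prec$-interval between the two endpoints of $I_i$. An element $e\in U\setminus I_i$ lies on the same side of both endpoints in the usual order. So $I_i$ is balanced in $U-e$ exactly when $e\in J_i$.

Hence there are no doors if $J_1\cap\dots\cap J_p$ is empty. Otherwise there are exactly two, the ends $u\prec v$ of this intersection. Their weights total $\chi(U-v)-\chi(U-u)$. By Lemma 6(c), the total weight of the layout is therefore $2$ if it is a cell and $0$ otherwise. So all doors of all layouts of the type have total weight twice the number of cells.

Now delete the door from its block, and mark that block. The result is a *node*: a layout with a marked inner block $I=I_i$ of size $k_i-1$, the other sizes being unchanged, in which all unmarked inner blocks are balanced. For a node with support $W$, write $\omega(a)=\chi(W-a)$ and
$$R=\chi(W)\,\omega(\min I),\qquad R'=-\chi(W)\,\omega(\max I).$$
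Extending $I$ by one element to the right gives a door of weight $R$. Extending it to the left gives a door of weight $R'$. Such an extension is possible unless the position is occupied or lies outside $\{0,\dots,D\}$. In that case we call the node *blocked* on that side. Thus twice the number of cells is
$$\sum_{\text{nodes}}(R+R')\;-\sum_{\text{blocked on the right}}R\;-\sum_{\text{blocked on the left}}R' .$$
The terms fall into three kinds.

1. The sum $R+R'$ vanishes unless $I$ is balanced. In that case the node is a cell of size $n-1$, and it contributes $\pm2$.

2. Suppose $I_1$ is marked and blocked on the left. Merging it with $I_0$ is a bijection from these nodes to the cells of the merged type, and each contributes $\pm1$. The same holds for $I_p$ on the right.

3. Suppose the inner blocks $I_i$ and $I_{i+1}$ are adjacent, and one of them is marked and blocked by the other. Merge them into an interval $K$ of size $k_i+k_{i+1}-1$, and fix the merged layout. Let $\omega_1,\omega_2,\omega_3$ be the values of $\omega$ at the first, the $k_i$-th and the last element of $K$.

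   The node with $I_i$ marked exists if and only if $\omega_2\ne\omega_3$, and it has $R=\chi(W)\omega_1$. The node with $I_{i+1}$ marked exists if and only if $\omega_1\ne\omega_2$, and it has $R'=-\chi(W)\omega_3$. If $\omega_1=\omega_3$, these terms are both absent or they cancel. Otherwise the merged layout is a cell, and it contributes $\pm1$.

Every surviving term is determined by a cell of size $n-1$ and its signs. Over all types, an inner block of size $k$ of that cell accounts for one term of the first kind and $k-2$ terms of the third. An outer block of size $k$ accounts for $k$ terms of the second kind. So the absolute values total at most $n-1$. □

**Lemma 8.** *There is an exponent set $W$ with $|W|\le2t-1$ such that $\mu(W)\le\mu(E)$ whenever $|E|\le t$. It can be taken to be the support of a cell, or such a support with one element removed.*

PROOF. A *pair* is two terms with consecutive exponents and coefficients of the same sign. Let $\mathcal G$ consist of the polynomials of degree at most $D$ that have at most $2t-1$ terms and whose terms can be partitioned into at most $t$ pairs and singletons.

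The set $\mathcal G$ contains all $t$-sparse polynomials of degree at most $D$. It is a finite union of closed polyhedral cones, so some $h\in\mathcal G$ minimizes the error. Let $W$ be its set of exponents. Small perturbations of $h$ in $V_W$ stay in $\mathcal G$, so $h=f_W$ by convexity. It remains to relate $W$ to a cell.

Put $\omega(a)=\chi(W-a)$. By Lemma 6(a), the terms with exponents $a,a+1\in W$ form a pair exactly when $\omega(a)\ne\omega(a+1)$.

Split $W$ into maximal intervals. Those containing $0$ or $D$ serve as outer blocks. If each of the others can be partitioned into balanced intervals, then $W$ supports a cell, and we are done.

Otherwise let $K=[k,k']$, with $0<k\le k'<D$, be one that cannot. Then $\omega(k)=\omega(k')=:\alpha$. No two consecutive elements of $K$ have value $-\alpha$, since a cut between them would give two balanced intervals.

Every pair in $K$ contains an element of value $-\alpha$. So we obtain a largest set of disjoint pairs in $K$ by matching each such element with its right neighbor, and another by matching each with its left neighbor. We may therefore choose the partition of the terms of $h$ so that $k$ is a singleton, or so that $k'$ is.

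Let $e=k-1$ if $\chi(W)=-\alpha$, and $e=k'+1$ if $\chi(W)=\alpha$. Put $U=W\cup\{e\}$. By Lemma 6(a), the coefficient of $x^e$ in $f_U$ has the same sign as the coefficient of $h$ at the neighboring end of $K$.

Consider $h_\lambda=(1-\lambda)h+\lambda f_U$. For small $\lambda>0$ its set of exponents is $U$, and its terms form at most $t$ pairs and singletons. Its error is smaller than that of $h$ for all $0<\lambda\le1$, so none of these $h_\lambda$ lies in $\mathcal G$. Hence $|U|=2t$, and the terms form $t$ pairs.

No coefficient indexed by $U$ vanishes for $0<\lambda\le1$, since at the first such $\lambda$ we would have $h_\lambda\in\mathcal G$. So the terms of $f_U$ form $t$ pairs as well. By Lemma 6(a) these are balanced in $U$, and $U$ supports a cell. □

**Lemma 9.** *For arbitrary $X,y,w$ and $D\ge2t$, there are a set $Y\subset X$ with $2|Y|\le(2t+3)!$ and a polynomial $h\in\mathcal P_{2t-1}$ of degree at most $D$ such that*
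$$\operatorname{err}_X(h)\le\operatorname{err}_Y(f)\quad\text{for every }f\in\mathcal P_t\text{ of degree at most }D .$$

PROOF. If $|X|\le2t$, take $Y=X$. Otherwise we may assume that $y$ is generic, because there are finitely many $Y$ and $E$, and each $\mu_Y(E)$ is continuous in $y$.

Let $c_n$ be the number of cells of size $n$ for $\chi_X$. There are $n+1$ of them without inner blocks. Lemma 7 gives
$$c_0=1,\qquad c_n\le n+1+\tfrac12(n-1)c_{n-1},$$
and so $c_n\le2\,n!$ by induction.

Let $Y$ be the union of the references $T_X(W)$ and $T_X(W-a)$, over all supports $W$ of these cells and all $a\in W$. Then
$$2t<|Y|\le\sum_{n=0}^{2t}2\,n!\,(n^2+n+1)=2(2t+1)(2t+1)!\le\tfrac12(2t+3)! .$$

By (1), every cell for $\chi_X$ is a cell for $\chi_Y$, with the same signs. We claim that $\chi_Y$ has no other cells. Layouts without inner blocks are cells in both cases. Suppose that the cells of size $n-1$ are the same. By Lemma 7, each remaining type of size $n$ has equally many cells for $\chi_X$ and for $\chi_Y$. Since one family contains the other, they coincide. This proves the claim by induction.

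Apply Lemma 8 on $Y$. By the claim, the resulting set $W$ has $T_X(W)\subset Y$. So $\mu_X(W)=\mu_Y(W)\le\mu_Y(E)$ whenever $|E|\le t$, and we take $h=f_W$. □

We can now determine when the Helly number is finite.

**Theorem 10.** *On the positive reals, $H(t,2t-1)\le(2t+3)!$ for every $t\ge1$, and $H(t,2t-2)=\infty$ for every $t\ge2$.*

PROOF. The second statement is Lemma 5. For the first, choose a $t$-sparse witness for every subset of at most $(2t+3)!$ points of the sample. Let $D\ge2t$ bound their degrees, and let $X$ be the set of abscissas.

The values that the sample allows at $x\in X$ form an interval, open on the left, which is determined by at most two sample points. This interval is therefore nonempty, and it has interior points. Choose a compact subinterval of positive length that contains all the allowed values taken at $x$ by witnesses. Let $y(x)$ be its midpoint and $w(x)$ half its length.

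Take $Y$ and $h$ from Lemma 9. Some witness $f$ has $\operatorname{err}_Y(f)\le1$. Hence $\operatorname{err}_X(h)\le1$, and $h$ satisfies the sample. □

Taking $w$ constant gives the corresponding statement for uniform regression on a finite set of positive abscissas. If every $(2t+3)!/2$ data points are fitted within $\epsilon$ by a $t$-sparse polynomial, then all are fitted within $\epsilon$ by a $(2t-1)$-sparse polynomial.

## 3 Learning with Sparse Hypotheses

For the upper bound we replace a nearly unanimous vote by a single hypothesis, following the projection idea of [BHMZ 20]. Each projection adds terms, so we project only once.

**Lemma 11.** *Let $k=(2t+3)!+1$ and $f_1,\dots,f_k\in\mathcal P_t$. There is an $h\in\mathcal P_{2t-1}$ such that, for every $x>0$, the value $h(x)$ lies between the second smallest and the second largest of $f_1(x),\dots,f_k(x)$.*

PROOF. Call these two values $l(x)$ and $r(x)$, and let $D\ge2t$ bound the degrees. Given a finite $X$ and $\eta>0$, choose $y$ and $w$ with $[y-w,y+w]=[l-\eta,r+\eta]$ on $X$, and apply Lemma 9.

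At each $x$, at most two of the $f_i$ leave this interval. Since $2|Y|<k$, some $f_i$ has $\operatorname{err}_Y(f_i)\le1$. So some $h\in\mathcal P_{2t-1}$ of degree at most $D$ satisfies $l-\eta\le h\le r+\eta$ on $X$.

For $|X|>D$, the set of these $h$ is compact. As $X$ and $\eta$ vary, these sets have the finite intersection property, so they have a common element. □

**Lemma 12.** *$m(t,2t-1,\epsilon)=O\big(t\,((2t+3)!)^3/\epsilon\big)$.*

PROOF. We use the following result of [AHLZ 24, Section 2]. In a class of VC dimension $d$, fix any rule that selects a member of the class consistent with the examples. Apply it to two independent samples of size $n$, labeled by a target in the class. Then the expected measure of the set where both outputs err is at most $cd/n$, with an absolute constant $c$.

Apply such a rule for $\mathcal P_t$ to $k$ independent samples of size $n$, and output the polynomial $h$ of Lemma 11. At every $x>0$, at least two of the $f_i(x)$ are at most $h(x)$, and at least two are at least $h(x)$. So wherever $h$ errs, two of the $f_i$ err.

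Since $d=O(t)$, the expected error of $h$ is $O(k^2t/n)$. By Markov's inequality, $n=O(k^2t/\epsilon)$ suffices. □

The lower bound combines Lemma 4 with the coupon collector argument of [DS 14] and [BHMZ 20].

**Lemma 13.** *For every $0<\gamma\le1$ there is a $c_\gamma>0$ such that, for $t\ge2$, $s\le\min\{2t-2,(2-\gamma)t\}$ and $\epsilon<c_\gamma$,*
$$m(t,s,\epsilon)\ge c_\gamma\,\frac t\epsilon\log\frac1\epsilon .$$

PROOF. Let $\theta=\gamma/8$ and $L_0=\lceil4/\gamma\rceil$. If $t<L_0/\theta$, take $L=t$ and $G=1$. Otherwise take $L=L_0$ and $G=\lfloor t/L\rfloor$. In the second case $G(2L-2)\ge(2-3\gamma/4)t$, and so $s\le(1-\theta)G(2L-2)$. In both cases $L$ is bounded in terms of $\gamma$, and $t/2\le GL\le t$.

Put $n=\lfloor\theta/(2L\epsilon)\rfloor-4$, and let $S$ be the sample of Section 2.1. By Lemma 4, every $h\in\mathcal P_s$ violates a point in at least $\theta G$ groups.

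Choose $\tau$ uniformly at random. Let the target be $f_\tau$, and let the distribution be uniform on $S$ without the points (C$_{j,\tau_j}$). By Lemma 3, the examples carry their labels from $S$. The size of the support does not depend on $\tau$, and it lies between $G(L-1)n$ and $GL(n+4)$.

Suppose the learner draws $m\le\frac14Gn\ln n$ examples. For the $i$-th group, let $U_i$ be the set of $\sigma$ such that no point (C$_{j,\sigma}$) of that group was drawn. Given the examples, $\tau$ is uniform on $U_1\times\dots\times U_G$.

Given $\tau$, each of the other $n-1$ values of a group is hit by one example with probability at most $1/(Gn)$. It therefore lies in $U_i$ with probability at least $n^{-1/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives $\mathbb E[1/|U_i|]=O(n^{-1/2})$.

In each group where the output $h$ violates a point, select one such point. Given the examples and $h$, the point selected in the $i$-th group lies outside the support with probability at most $1/|U_i|$. So the expected number of selected points outside the support is $O(Gn^{-1/2})$.

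For $\epsilon$ small in terms of $\gamma$, this number is less than $\theta G/2$ with probability at least $1/2$. In that event the error of $h$ exceeds $\theta/(2L(n+4))\ge\epsilon$. Hence the learner fails with probability at least $1/2$ for some fixed $\tau$. It follows that $m(t,s,\epsilon)>\frac14Gn\ln n$, which is the stated bound. □

Together with the upper bound from [KW 93] and [BEHW 89], these lemmas give our main result on learning. For part (b) we take $\gamma=2/t$ in Lemma 13.

**Theorem 14.** *Consider learning $t$-sparse polynomials on the positive reals, with $t\ge2$, by $s$-sparse hypotheses, as $\epsilon\to0$.*

*(a) If $s\ge2t-1$, then $m(t,s,\epsilon)=O(1/\epsilon)$, with a constant depending on $t$.*

*(b) If $t\le s\le2t-2$, then $m(t,s,\epsilon)=\Theta(\epsilon^{-1}\log\epsilon^{-1})$, with constants depending on $t$.*

*(c) If $t\le s\le\min\{2t-2,(2-\gamma)t\}$ with $0<\gamma\le 1$, then $m(t,s,\epsilon)=\Theta(t\epsilon^{-1}\log\epsilon^{-1})$, with constants depending only on $\gamma$. In particular, this holds with absolute constants for $s=t$.*

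We do not know whether $H(t,2t-1)$ is polynomial in $t$. We also do not know whether any bounded number of terms gives a Helly theorem when negative abscissas are allowed.
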